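# Sharp Reconstruction Error Bounds for Pareto and Greedy Feature Selection

Claude

*Autonomous unpublished manuscript*

## Abstract

Unsupervised feature selection is often posed as column subset selection, and solved by searching directly on the reconstruction error. The greedy algorithm and the Pareto optimization algorithm POCSS both work this way. In this paper, we determine their worst-case behavior for an arbitrary prescribed decay of the singular values. To leading order, both follow the Gaussian rate-distortion curve of the spectrum. One selected feature is worth exactly half a nat to POCSS, and exactly $\frac12\ln 3$ nats to the greedy algorithm. Thus POCSS is strictly worse than the greedy algorithm in the worst case, for any polynomial number of iterations. Both can converge only root-exponentially when the spectrum decays exponentially. We also prove that no algorithm using polynomially many limited-precision evaluations of the error can improve the constant $\ln 3$.

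## Introduction

Selecting a few features of an unlabeled data set reduces its dimension and keeps it interpretable. In column subset selection (CSS), a set $S$ of columns of a data matrix $\mathbf A$ is judged by the squared error $f(S)$ left after projecting $\mathbf A$ onto their span.

Feng, Qian, and Tang (2019) proposed POCSS, which treats $f(S)$ and $|S|$ as two objectives and evolves an archive of non-dominated subsets. In their experiments, it reached a smaller or equal error than the greedy algorithm on every data set. Their theorems, however, concern the explained variance $\|\mathbf A\|_F^2-f(S)$, and depend on parameters that can be arbitrarily small. Two questions remain. What reconstruction error does POCSS guarantee? Is that guarantee better than the one of the greedy algorithm? We answer both, with matching leading constants.

## Related Work

The greedy algorithm for CSS was developed by Farahat, Ghodsi, and Kamel (2011). Altschuler et al. (2016) proved that $16k/(\epsilon\sigma)$ greedy steps explain a $1-\epsilon$ fraction of what the best $k$ columns explain. Here $\sigma$ is the smallest squared singular value of those columns after normalization. Das and Kempe (2011) gave guarantees in terms of the submodularity ratio. Feng, Qian, and Tang (2019) obtained both kinds of bounds for POCSS. For sparse regression, Qian, Yu, and Zhou (2015) exhibited instances where Pareto optimization beats greedy selection. Lin, Mirrokni, and Woodruff (2026) proved, conditionally on small-set expansion, that sparse regression requires a dependence on the condition number.

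CSS itself needs no such dependence. Let $\tau_k$ be the squared error of the best rank-$k$ approximation. Volume sampling (Deshpande et al. 2006) and its derandomization find $s\ge k$ columns with error at most $\frac{s+1}{s+1-k}\tau_k$ in polynomial time (Guruswami and Sinop 2012). Convergence rates are also known for selecting the column of largest residual norm (DeVore, Petrova, and Wojtaszczyk 2013; Gilles 2026). These methods do not select columns by their effect on $f$.

The closest work is by Chen et al. (2025). They showed that random pivoting reaches expected error $(1+\epsilon)\tau_k$ with about $k/\epsilon+k\ln(\|\mathbf A\|_F^2/(\epsilon\tau_k))$ columns. The underlying one-step inequality also holds for greedy selection, and our Theorem 1 builds on it. Fornace and Lindsey (2024) bounded the greedy error by comparison with volume sampling. To our knowledge, neither the sharp rate of the greedy algorithm nor any such rate for POCSS was known.

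## Our Contribution

Suppose the squared singular values of $\mathbf A$ are at most $\lambda_1\ge\lambda_2\ge\cdots$. For a level $0<\mu<\lambda_1$, define

$$D(\mu)=\sum_i\min\{\lambda_i,\mu\},\qquad I(\mu)=\sum_i\ln^+\frac{\lambda_i}{\mu},\qquad d(\mu)=\frac{D(\mu)}{\mu}.$$

The pairs $(I/2,D)$ form the rate-distortion curve of a Gaussian vector with variances $\lambda_i$ (Cover and Thomas 2006). Let $\Delta=d+\ln(\lambda_1/\mu)$. We bound the number of columns needed to reach error $D$ as follows, where $\epsilon>0$ is any constant.

| Algorithm | Always sufficient | Necessary in the worst case |
|---|---|---|
| POCSS, polynomial time | $\lceil I+d\rceil$ | $(1-\epsilon)I-O(\Delta)$ |
| Greedy | $I/\ln3+18d$ | $(1-\epsilon)I/\ln 3-O(\Delta)$ |

The lower bounds hold for every positive summable sequence $(\lambda_i)$. They match the upper bounds whenever $I\gg\Delta$. In comparison, the Guruswami–Sinop bound shows that $\lceil d\rceil$ suitably chosen columns suffice.

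For example, let $\lambda_i=e^{-ai}$. The best $s$ columns then have error at most $e^{-(1-o(1))as}$. The worst-case errors of the two algorithms are

$$e^{-(1+o(1))\sqrt{2as}}\ \text{ for POCSS},\qquad e^{-(1+o(1))\sqrt{2as\ln3}}\ \text{ for greedy}.$$

In particular, the error of POCSS can exceed the greedy error by an arbitrarily large factor. Finally, we prove that $\ln 3$ is optimal among all algorithms that see $\mathbf A$ only through polynomially many limited-precision values of $f$.

We next fix the notation and recall the two algorithms. We then prove the upper and lower bounds, leaving two constructions to the Appendix.

## Unsupervised Feature Selection

We use the following notation.

- $[n]$: the set $\{1,\dots,n\}$.
- $\ln^+x$: $\max\{\ln x,0\}$.
- $\mathbf I$: an identity matrix.
- $\mathbf P_S$: the orthogonal projection onto the span of the columns in $S$.
- $\mathbf R_S=\mathbf A^T(\mathbf I-\mathbf P_S)\mathbf A$: the residual Gram matrix.
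- $f(S)=tr(\mathbf R_S)$ and $q(S)=tr(\mathbf R_S^2)$.

**Definition 1** (CSS). *Given $\mathbf A\in\mathbb R^{m\times n}$ and a budget $s$, minimize $f(S)=\|\mathbf A-\mathbf P_S\mathbf A\|_F^2$ over $S\subseteq[n]$ with $|S|\le s$.*

**Definition 2** (Envelope). *An envelope is an infinite, summable, nonincreasing sequence of numbers $\lambda_i\ge0$. A matrix obeys it if its $i$-th largest squared singular value is at most $\lambda_i$ for every $i$.*

Throughout, $0<\mu<\lambda_1$, and $D,I,d,\Delta$ are evaluated at $\mu$ unless an argument is shown. Since $\mathbf R_S\preceq\mathbf A^T\mathbf A$, the $i$-th eigenvalue of $\mathbf R_S$ is also at most $\lambda_i$.

## The Studied Approaches

The *gain* of a column is the decrease in $f$ caused by inserting it. The greedy algorithm starts from the empty set and repeatedly inserts a column of maximum gain.

A set $S$ *weakly dominates* $S'$ if $f(S)\le f(S')$ and $|S|\le|S'|$. It *dominates* $S'$ if, in addition, one inequality is strict. POCSS starts with the archive $\{\emptyset\}$ and repeats the following steps.

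1. Choose a uniformly random member of the archive.
2. Flip each of its $n$ membership bits independently with probability $1/n$.
3. Unless a member dominates the offspring, remove all members that the offspring weakly dominates, and insert it.

It returns the best archived set within the budget. Archived sets have distinct sizes and distinct errors, so there are at most $n+1$ of them.

Both algorithms benefit from the averaging inequality behind adaptive sampling (Deshpande et al. 2006; Chen et al. 2025).

**Lemma 1.** *Inserting a column changes $\mathbf R=\mathbf R_S$ to $\mathbf R-\boldsymbol v\boldsymbol v^T$, where $\|\boldsymbol v\|^2$ is its gain. If $f(S)>0$, some column has gain at least $q(S)/f(S)$.*

*Proof.* A column $a$ with $\mathbf R_{aa}=0$ changes nothing. Otherwise $\boldsymbol v=\mathbf R_{:a}/\sqrt{\mathbf R_{aa}}$, and the gain is $(\mathbf R^2)_{aa}/\mathbf R_{aa}$. The average of these gains with weights $\mathbf R_{aa}/f(S)$ is $q(S)/f(S)$. □

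## Theoretical Analysis

### Upper Bounds

We first combine Lemma 1 with water-filling and with the archive argument of Feng, Qian, and Tang (2019).

**Theorem 1.** *Let $\mathbf A$ obey the envelope, and let $s=\lceil I+d\rceil$. After at most $en(n+1)s$ iterations in expectation, POCSS holds a set $S$ with $|S|\le s$ and $f(S)\le D$.*

*Proof.* For $0<x\le\lambda_1$, let $Q(x)=\sum_i\min\{\lambda_i,x\}^2$ and $k(x)=|\{i:\lambda_i>x\}|$. Almost everywhere, $D'(x)=k(x)$ and $Q'(x)=2xk(x)$. Also,

$$k(x)x^2\le Q(x)\le xD(x).$$

Hence $Q(x)/D(x)$ is nondecreasing, and $\psi(D(x))=Q(x)/D(x)$ defines a nondecreasing function $\psi$.

Suppose $f(S)=D(x)$. Let $r_i\le\lambda_i$ be the eigenvalues of $\mathbf R_S$, padded with zeros, and let $m_i=\min\{\lambda_i,x\}$. For each $i$, either $m_i=x$ or $r_i\le m_i<x$. Therefore

$$r_i^2-m_i^2\ge2m_i(r_i-m_i)\ge2x(r_i-m_i).$$

Summing gives $q(S)\ge Q(x)$. By Lemma 1, some column has gain at least $\psi(f(S))$.

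Define $\varphi(z)=\int_{D(\mu)}^z du/\psi(u)$. Since $\psi$ is nondecreasing, inserting that column either makes the error at most $D(\mu)$ or lowers $\varphi(f(S))$ by at least one. For every set whose error exceeds $D(\mu)$,

$$\varphi(f(S))\le\int_\mu^{\lambda_1}\frac{k(x)D(x)}{Q(x)}\,dx\le\int_\mu^\infty\frac{D(x)}{x^2}\,dx=I+d.$$

Say that stage $j$ is reached if the archive contains a set of size at most $j$ with either $f(S)\le D$ or $\varphi(f(S))\le I+d-j$. Stage $0$ holds initially. A reached stage is never lost, because a set is removed only by one that weakly dominates it.

To reach the next stage, it suffices to select one particular member and flip exactly one particular bit. This has probability at least $1/(en(n+1))$ in each iteration. At stage $s$, the error is at most $D$. □

This bounds the error ratio measured in the experiments of Feng, Qian, and Tang. Take the spectrum of $\mathbf A$ as the envelope and $\mu=\epsilon\tau_k/k>0$. Then $D\le(1+\epsilon)\tau_k$ and

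$$I+d\le k+\frac k\epsilon+\sum_{i\le k}\ln^+\frac{k\lambda_i}{\epsilon\tau_k}.$$

The greedy algorithm does better because its sets are nested. Lemma 1 is weakest when the residual spectrum is flat, but good rank-one updates cannot keep that spectrum flat and full. We measure this by subtracting a multiple of the effective rank from the log-determinant. For $\nu>0$, define $\Psi(\mathbf 0)=0$ and

$$\Psi(\mathbf R)=\ln\det(\mathbf I+\mathbf R/\nu)-\frac23\cdot\frac{tr(\mathbf R)^2}{tr(\mathbf R^2)+2\nu\, tr(\mathbf R)}.$$

**Lemma 2.** *$\Psi$ is nonnegative on positive semidefinite matrices. Let $\mathbf R\ne\mathbf 0$, $\mathbf R'=\mathbf R-\boldsymbol v\boldsymbol v^T\succeq\mathbf 0$, $f=tr(\mathbf R)$ and $\tilde q=tr(\mathbf R^2)+2\nu f$. If $\|\boldsymbol v\|^2\ge\theta\tilde q/f$ with $0<\theta\le1$, then*

$$\Psi(\mathbf R)-\Psi(\mathbf R')\ge\ln(3\theta^2).$$

*Proof.* By $\ln(1+t)\ge2t/(2+t)$ and Cauchy–Schwarz, the log-determinant is at least $2\sum_ir_i/(r_i+2\nu)\ge2f^2/\tilde q$. Thus $\Psi\ge0$.

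Let $g=\|\boldsymbol v\|^2$, and write $\det(\mathbf R+\nu\mathbf I)/\det(\mathbf R'+\nu\mathbf I)=1+y$. The determinant lemma gives $\boldsymbol v^T(\mathbf R+\nu\mathbf I)^{-1}\boldsymbol v=y/(1+y)$. By Cauchy–Schwarz, $\boldsymbol v^T(\mathbf R+\nu\mathbf I)\boldsymbol v\ge g^2(1+1/y)$. Using primes for the quantities of $\mathbf R'$, we get

$$\tilde q-\tilde q'=2\boldsymbol v^T(\mathbf R+\nu\mathbf I)\boldsymbol v-g^2\ge g^2(1+2/y).$$

Put $c=f/\tilde q$ and $\kappa=cg\ge\theta$. We have $f'^2/\tilde q'\ge2cf'-c^2\tilde q'$, where $0/0$ is read as $0$. Hence

$$\frac{f'^2}{\tilde q'}-\frac{f^2}{\tilde q}\ge-2\kappa+\kappa^2\Big(1+\frac2y\Big)\ge-1+\frac{2\theta^2}y.$$

With $z=y/\theta^2$, it follows that

$$\Psi(\mathbf R)-\Psi(\mathbf R')\ge\ln(1+y)+\frac{4\theta^2}{3y}-\frac23\ge\ln\theta^2+\Big[\ln(1+z)+\frac4{3z}-\frac23\Big].$$

The bracket is minimized at $z=2$, where it equals $\ln3$. □

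We allow inexact greedy steps, since they will be needed later.

**Theorem 2.** *Let $\mathbf A$ obey the envelope, and let $0.9\le\vartheta\le1$. Start from the empty set and, while $f(S)>D$, insert any column of gain at least $\vartheta q(S)/f(S)$. This stops within*

$$\frac{I}{\ln(3\vartheta^2)}+18d$$

*steps. In particular, the greedy algorithm needs at most $I/\ln3+18d$ columns.*

*Proof.* Let $k=|\{i:\lambda_i>\mu\}|$ and $\tau=D-k\mu$, so that $1\le k\le d$. The $k$ largest residual eigenvalues sum to at least $f-\tau$. Thus, while $f>D$,

$$q\ge(f-\tau)^2/k.\tag{1}$$

First consider the $s_1$ steps that start with $f>2D$. Here Eq. (1) gives $q\ge f^2/(4d)$. Each step therefore multiplies $f$ by at most $1-\vartheta/(4d)$, and the sum of $D/f$ over these steps is at most $2d/\vartheta$.

Take $\nu=\mu/4$. Then $2\nu f/q\le2D/f$, so Lemma 2 applies with $\theta=\vartheta/(1+2D/f)$. Each step lowers $\Psi$ by at least $\ln(3\vartheta^2)-4D/f$. Initially, $\Psi\le\sum_i\ln(1+4\lambda_i/\mu)\le I+4d$. Since $\Psi\ge0$,

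$$s_1\ln(3\vartheta^2)\le I+4d+8d/\vartheta.$$

Now consider the steps that start with $D<f\le2D$. Let $z=f-\tau>k\mu$. By Eq. (1), a step lowers $z$ by at least $\vartheta z^2/(2Dk)$. Unless it is the last step, it raises $1/z$ by at least $\vartheta/(2Dk)$. There are consequently at most $2d/\vartheta+1$ such steps. Adding the two counts and using $\vartheta\ge0.9$ and $d\ge1$ proves the claim. □

### Lower Bounds

Our hard matrices use light columns to distract the search, an idea present in earlier examples for greedy selection (Foster, Karloff, and Thaler 2015; Altschuler et al. 2016).

A *gadget* is a matrix $[\mathbf B,\eta\mathbf W]$, where $\mathbf B$ has rank $h$ and spectral norm below one, and $\eta>0$ is small. The columns of $\mathbf B$ are *signal columns*, and the others are *decoys*. A set is *pure* if it contains only decoys. Spans do not depend on $\eta$, and reconstructing the decoys contributes only $O(\eta^2)$ to $f$.

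Fix a positive envelope. The *stack* of a gadget is the block-diagonal matrix with one block $\sqrt{\lambda_{gh}}\,[\mathbf B,\eta\mathbf W]$ for each integer $g\ge1$ satisfying $\lambda_{gh}>\mu$. If there is no such $g$, then $I\le h\Delta$ and the bounds below are trivial.

**Lemma 3.** *For small $\eta$, the stack obeys the envelope. Suppose a set has error at most $D$, takes $s_g$ columns from block $g$, and has error $f_g\ge\lambda_{gh}e^{-\beta s_g/h}/C_0$ in that block, where $\beta,C_0\ge1$. Then its size is at least $I/\beta-hC_0\Delta$.*

*Proof.* At $\eta=0$, block $g$ has $h$ nonzero squared singular values, all below $\lambda_{gh}$. Every envelope inequality is therefore strict, and survives a small perturbation. Next,

$$\beta s_g/h\ge\ln(\lambda_{gh}/\mu)-\ln(C_0f_g/\mu)\ge\ln(\lambda_{gh}/\mu)-C_0f_g/\mu.$$

Sum over $g$, and use $\sum_gf_g\le d\mu$. Monotonicity of the envelope gives $h\sum_g\ln(\lambda_{gh}/\mu)\ge I-h\ln(\lambda_1/\mu)$, which finishes the proof. □

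The minimizer in Lemma 2 suggests the hard case for the greedy algorithm: each step should divide one eigenvalue by three.

**Theorem 3.** *For every $\epsilon\in(0,1)$ there is a constant $C$ with the following property. For every positive envelope and every $\mu$, there is a matrix obeying the envelope on which the greedy algorithm needs at least $(1-\epsilon)I/\ln3-C\Delta$ columns to reach error $D$.*

*Proof.* Choose $b>3$ with $1/\ln b\ge(1-\epsilon)/\ln3$. Choose a power of two $h$ so large that $\rho=b^{-1/h}$ satisfies $b>1+2/\rho$. Let $\mathbf H$ be an orthogonal Hadamard matrix of order $h$, with entries $\pm h^{-1/2}$. Let $\mathbf W=\mathbf I$, and let $\mathbf B$ have the rows

$$\sqrt{(1-1/b)\rho^l}\;\mathbf H_{1+(l\bmod h),:}\,,\qquad l=0,\dots,J-1.\tag{2}$$

Selecting the first $j$ decoys deletes the first $j$ rows. As $J\to\infty$, the residual Gram matrix of $\mathbf B$ tends to

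$$\rho^j\,\mathbf H^T\operatorname{diag}(\boldsymbol u)\mathbf H,\tag{3}$$

where $\boldsymbol u$ is a cyclic shift of $(1,\rho,\dots,\rho^{h-1})$. For finite $J$, the spectral norm of $\mathbf B$ is below one.

In this limit, and ignoring terms of order $\eta^2$, every signal column has gain

$$\rho^j\frac{\sum_iu_i^2}{\sum_iu_i}=\rho^j\frac{1+1/b}{1+\rho}.$$

The next decoy has gain $\rho^j(1-1/b)$, and later decoys have smaller gains. Since $b>1+2/\rho$, the next decoy is strictly best. For large $J$ and small $\eta$, this remains true for all $j\le I$.

During its first $\lfloor I\rfloor$ steps on the stack, the greedy algorithm thus takes the decoys of each block in order. Its error in block $g$ is at least $\lambda_{gh}\rho^{s_g}/2$. Apply Lemma 3 with $\beta=\ln b$ and $C_0=2$. □

By Theorem 2, no nested sequence of good steps can show that Theorem 1 is tight. POCSS, however, may replace an archived set by an unrelated set with a slightly smaller error. We exploit this by offering, at every large size, a separate pure set whose residual spectrum is exactly flat.

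Call a matrix *$w$-deceptive* if every set with at most $w$ signal columns is weakly dominated by a pure set. The next lemma is proved in the Appendix.

**Lemma 4.** *For every $\epsilon\in(0,1)$ and integer $w\ge1$, there are $h$ and $C_0$ with the following property. For every integer $L>h$ there is a gadget of signal rank $h$ that, for all small $\eta$, is $w$-deceptive and satisfies*

$$f(S)\ge e^{-(1+\epsilon)|S|/h}/C_0\quad\text{for every pure }S\text{ with }|S|<L.$$

**Theorem 4.** *For every $\epsilon\in(0,1)$ and integer $w\ge1$ there is a constant $C$ with the following property. For every positive envelope and every $\mu$, there is a sequence of matrices obeying the envelope, with $n\to\infty$ columns, on which the following holds with probability $1-o(1)$. Every set of error at most $D$ that POCSS generates within $n^w$ iterations has at least $(1-\epsilon)I-C\Delta$ columns.*

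*Proof.* Let $\mathbf A_0$ be the stack of the gadget from Lemma 4, with $L>\max\{h,I\}$. Sizes and errors add over blocks, so $\mathbf A_0$ is $w$-deceptive. By Lemma 3, every pure set of error at most $D$ has at least $I/(1+\epsilon)-hC_0\Delta$ columns.

Form $\mathbf A$ by replacing each decoy $\boldsymbol a$ with $M$ copies of $\boldsymbol a/\sqrt M$, and let $M\to\infty$. Since $\mathbf A\mathbf A^T=\mathbf A_0\mathbf A_0^T$, the spectrum and the error of each span are unchanged. Both properties above are therefore preserved. It remains to show that, with probability $1-o(1)$, POCSS generates no set with more than $w$ signal columns.

The number $N$ of signal columns and the number $K$ of distinct values of $f$ do not depend on $M$. The archive has at most $K$ members and always contains $\emptyset$. Choose pure sets $T_1,\dots,T_r$ of $\mathbf A_0$, one for each size-error pair that is non-dominated among pure sets.

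Divide the run into periods of $r$ iterations. Call a period a *reset* if its $i$-th iteration selects $\emptyset$ and produces exactly one copy of each column of $T_i$, for every $i$. Whatever the past, the $i$-th event has probability at least

$$K^{-1}(M/n)^{|T_i|}(1-1/n)^n.$$

Thus a period is a reset with conditional probability at least some $c>0$ independent of $M$.

Suppose no set with more than $w$ signal columns has appeared yet. By deceptiveness, every offspring of a reset is accepted, and every earlier member of the archive is weakly dominated by one of them. After a reset, the archive is therefore pure. The first set with more than $w$ signal columns consequently requires more than $w$ flips of signal bits since the last reset, or since the start.

Let $\Lambda=\lceil\ln^2n\rceil$. Such a set can appear only if $\Lambda$ consecutive periods contain no reset, or if $(\Lambda+1)r$ consecutive iterations flip more than $w$ signal bits. Within $n^w$ iterations, this has probability at most

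$$n^w(1-c)^\Lambda+n^w\big((\Lambda+1)rN/n\big)^{w+1}=o(1).\qquad\square$$

The proof also applies when sets above a size cap are discarded, as in the experiments of Feng, Qian, and Tang. One simply omits the $T_i$ above the cap.

For $\lambda_i=e^{-ai}$ and $\mu=e^{-\ell}$, we have $I=\ell^2/(2a)+O(\ell)$, $\Delta=O(\ell)$ and $D=\Theta(\ell e^{-\ell})$. Theorems 1–4 then give the two rates stated in the Introduction. They also separate the algorithms on a single matrix.

**Corollary 1.** *For all $w$ and $K$, there are a matrix and a budget for which, with probability at least $0.99$, the error of POCSS after $n^w$ iterations exceeds $K$ times the greedy error.*

*Proof.* Use the exponential envelope and the budget $\lfloor0.98\,\ell^2/(2a)\rfloor$, with $\ell$ large. Theorem 4 with $\epsilon=0.01$ gives a matrix on which POCSS has error above $e^{-\ell}$ with the required probability. Since $1.03^2/\ln3<0.98$, Theorem 2 at level $e^{-1.03\ell}$ bounds the greedy error by $O(\ell e^{-1.03\ell})$. □

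### Other Search Strategies

Finally, we ask whether another way of using the objective can improve $\ln3$. Fix $1<c<2$ and $\zeta\in(0,1)$, and let $k\to\infty$. Suppose some $k$ columns have error at most $\zeta\|\mathbf A\|_F^2/2$. The task is to reach error $\zeta\|\mathbf A\|_F^2$.

The algorithm accesses $\mathbf A$ only through an oracle. Given $S$, the oracle may return any number within

$$k^{-c}\max\{f(S),\zeta\|\mathbf A\|_F^2\}$$

of $f(S)$. This accuracy is much finer than the gain of a greedy step.

**Theorem 5.** *With any such oracle, the greedy algorithm succeeds using $(1+o(1))k\log_3(1/\zeta)+O(k)$ columns, where the constant in $O(k)$ is absolute.*

*Conversely, fix $\epsilon\in(0,1)$ and let $w=\lfloor k^{(2-c)/3}\rfloor$. Consider any randomized algorithm that makes at most $2^w$ queries and returns at most $(1-\epsilon)k\log_3(1/\zeta)$ columns. There are a matrix as above with $24k^4$ columns and an oracle on which it succeeds with probability $o(1)$.*

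The proof, given in the Appendix, uses the hidden-set method of Nemhauser and Wolsey (1978).

## Conclusion

We have determined the leading term of the worst-case trade-off between size and reconstruction error for POCSS and for greedy selection. They need $I$ and $I/\ln3$ columns, respectively, whereas $\lceil d\rceil$ columns suffice. POCSS loses because it can discard the nested sets on which the greedy algorithm builds. Initializing its archive with the greedy prefixes gives it the greedy guarantee.

Our hard matrices have very unequal column norms, and those for POCSS contain many repeated columns. The results are therefore consistent with its good performance on real data. Whether exact evaluations of $f$ allow another search strategy to beat $\ln3$ remains open.

## Appendix

Both remaining constructions need columns whose span depends, in a limit, only on how many are selected. The osculating subspaces of the moment curve provide them.

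**Lemma 5.** *Let $\boldsymbol w_1,\dots,\boldsymbol w_J$ be linearly independent. For positive integers $a$, put $\boldsymbol c_a=\sum_{i=1}^J(\xi a)^{i-1}\boldsymbol w_i$. As $\xi\to0$, the span of any fixed $j\le J$ of these vectors tends to $\operatorname{span}(\boldsymbol w_1,\dots,\boldsymbol w_j)$.*

*Proof.* Their coefficient matrix is $\operatorname{diag}(\xi^{i-1})\mathbf V$, where $\mathbf V$ is a $J\times j$ Vandermonde matrix. Multiply on the right by the inverse of the top $j\times j$ block of this coefficient matrix. The top block becomes $\mathbf I$, and every other entry becomes $O(\xi)$. □

**Proof of Lemma 4.** Put $\alpha=(1+\epsilon)/h$. Choose a power of two $h>512w^3$ so large that

$$(1-x/h)e^{\alpha x}>1\quad\text{for }1\le x\le w.\tag{4}$$

*Signal columns.* Fix $1>\omega_1>\dots>\omega_h\ge1/2$ and orthonormal vectors $\boldsymbol v_1,\dots,\boldsymbol v_h$ with span $V$. Let $\mathbf H$ be an orthogonal Hadamard matrix. The signal columns are $\sum_i\sqrt{\omega_i}\,\mathbf H_{ia}\boldsymbol v_i$ for $a\in[h]$. Their total error with respect to a subspace $U$ is

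$$\mathcal E(U)=\sum_i\omega_i\operatorname{dist}^2(\boldsymbol v_i,U).$$

Let $V_t$ be the span of the last $t$ vectors $\boldsymbol v_i$, and let $1\le x<t\le h$. Suppose $U'\subseteq V_t$ has dimension at most $x$ and contains the projection of a signal column onto $V_t$. Then

$$\sum_{i>h-t}\omega_i\operatorname{dist}^2(\boldsymbol v_i,U')\ge\sum_{i>h-t+x}\omega_i+c_0\tag{5}$$

for some $c_0>0$ depending only on the signal columns. Indeed, without the containment condition, the unique minimizer is the span of $\boldsymbol v_{h-t+1},\dots,\boldsymbol v_{h-t+x}$. This subspace is excluded, because every signal column has a nonzero $\boldsymbol v_h$ coordinate. Compactness gives $c_0$.

Fix $C_0>\max\{h/c_0,16w\}$, and write $p_l=C_0e^{\alpha l}$. These choices do not depend on $L$.

*Decoys.* For each $l=h,\dots,L$, form an ordered list of $l$ vectors. The first $l-h$ are new unit vectors. The last $h$ are

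$$\boldsymbol v_i+\sigma_{l,i}\boldsymbol z_{l,i},\qquad i=1,\dots,h,$$

where the $\boldsymbol z_{l,i}$ are also new unit vectors. All new vectors are orthogonal to each other and to $V$. Set $\sigma_{l,i}^{-2}=\omega_ip_l-1$ for $l<L$, and $\sigma_{L,i}=0$.

The vectors of all lists together are linearly independent. *Family $l$* consists of the $l$ decoys $\eta\boldsymbol c_1,\dots,\eta\boldsymbol c_l$ obtained from list $l$ by Lemma 5.

*Sets of size below $L$.* Let $S$ have size $s<L$, with $x\le w$ signal columns and $j_l$ columns from family $l$. Say that family $l$ *observes* the coordinates $1,\dots,i_l$, where $i_l=\max\{j_l-l+h,0\}$. Exactly the last $t=h-\max_li_l$ coordinates are unobserved.

Let $U$ be any limit point of the span of $S$ as $\xi\to0$. It has dimension at most $s$ and contains the selected signal columns. By Lemma 5, it also contains the $(s-x)$-dimensional space $U_0$ spanned by the first $j_l$ vectors of each list.

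After projecting out $U_0$, the vectors $\sqrt{\omega_i}\boldsymbol v_i$ remain orthogonal. Let $u_i$ be their squared norms. If family $L$ does not observe $i$, least squares gives

$$\frac1{u_i}=\frac1{\omega_i}\Big(1+\sum_{l\text{ observes }i}\sigma_{l,i}^{-2}\Big)=\frac1{\omega_i}+\sum_{l\text{ observes }i}\Big(p_l-\frac1{\omega_i}\Big).\tag{6}$$

In particular, a whole family $l<L$ on its own has error $h/p_l$. We prove two claims:

- If $x=0$, then $\mathcal E(U)>1/p_s$.
- If $x\ge1$, then $\mathcal E(U)$ strictly exceeds the limiting error of a pure set of size at most $s$.

*Case 1: $t>x$.* The space $U_0$ is orthogonal to $V_t$, so the projection of $U$ onto $V_t$ has dimension at most $x$. If $x=0$, then $\mathcal E(U)\ge\omega_h>1/p_s$.

If $x\ge1$, Eq. (5) gives $\mathcal E(U)\ge\sum_{i>h-t+x}\omega_i+c_0$. Any $h-t+x\le s$ columns of family $h$ have limiting error at most $\sum_{i>h-t+x}\omega_i+h/p_h$. This is smaller, by the choice of $C_0$.

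*Case 2: $t\le x$.* Choose $l$ with $i_l=h-t$, and let $y$ be the number of selected decoys outside family $l$. Then $s=l-t+y+x\ge l+y$. Hence $h\le l\le s<L$ and $y<L-h$, so family $L$ observes nothing.

It follows that $U_0\cap V=\{\mathbf 0\}$, and $U$ is spanned by $U_0$ and the selected signal columns. Let $Z\subseteq\mathbb R^h$ be the span of the corresponding columns of $\mathbf H$. Then

$$\mathcal E(U)=\sum_{a=1}^h\ \min_{\boldsymbol z\in Z}\ \sum_{i=1}^hu_i(\delta_{ia}-z_i)^2.\tag{7}$$

We compare this with the error $h/p_s$ of family $s$.

Let $P_i$ be the sum of $p_{l'}$ over the families $l'$ observing $i$. It is nonincreasing in $i$, and Eq. (6) gives $u_i\ge1/P_i$ for $i\le h-t$. Put $r=h-t-x\ge h-2w\ge h\ln2$. By the Eckart–Young theorem, the terms of Eq. (7) with $a\le h-t$ sum to at least $\sum_{i\le r}1/P_i$.

For $i\le r$, we have

$$\ln\frac{P_i}{p_l}\le\sum_{\substack{l'\ne l\\ l'\text{ observes }i}}\ln\Big(1+\frac{p_{l'}}{p_l}\Big)\le\sum_{\substack{l'\ne l\\ l'\text{ observes }i}}\big(\ln2+\alpha(l'-h)\big).$$

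Average over $i\le r$. A family $l'$ with $i_{l'}>0$ contributes at most $i_{l'}(\ln2)/r+\alpha(l'-h)\le\alpha j_{l'}$. The average is therefore at most $\alpha y$. The arithmetic-geometric mean inequality now yields

$$\sum_{i\le r}\frac1{P_i}\ge\frac r{p_{l+y}}=\frac{h-t-x}{p_{s+t-x}}.\tag{8}$$

If $t=0$, this is at least $h/p_s$, and Eq. (4) makes it strictly larger when $x\ge1$. Both claims follow.

If $t\ge1$, Eq. (8) is at least $(h-2w)/p_s$. It remains to show that the term $a=h$ of Eq. (7) exceeds $2w/p_s$. Fix $\boldsymbol z\in Z$. If $|z_h|\le1/2$, its cost is at least $\omega_h/4>2w/p_s$.

Suppose instead that $|z_h|>1/2$. Since $\mathbf H$ has entries $\pm h^{-1/2}$, every coordinate satisfies $z_i^2\le(w/h)\|\boldsymbol z\|^2$. Consequently,

$$\sum_{h/(2w)<i<h}z_i^2\ge\frac{\|\boldsymbol z\|^2}4\ge\frac h{16w}.$$

Consider a coordinate $i$ in this range that is observed by $b\ge1$ families. Each of them contributes at least $i$ columns to $S$, so each has index at most $s+h-(b-1)i$. Thus

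$$P_i\le b\,e^{\alpha h}e^{-(b-1)/(2w)}p_s\le16wp_s.$$

Hence $u_i\ge1/(16wp_s)$. This also holds for unobserved coordinates, where $u_i=\omega_i$. The cost of $\boldsymbol z$ is therefore at least $h/(256w^2p_s)>2w/p_s$, which completes Case 2.

There are finitely many sets, and both claims are strict at every limit point. By compactness, they hold for the actual spans once $\xi$ is small. Fix such a $\xi$. They then hold for $f$ when $\eta$ is small.

*Sets of size at least $L$.* The span $W_L$ of family $L$ contains $V$, so this family has error $O(\eta^2)$. For small $\eta$, it dominates every set of size at least $L$ whose span does not contain $V$.

Finally, suppose the span of $S$ contains $V$. Let $X$ be its set of at most $w$ signal columns, and let $S_L$ be its part in family $L$. Independence of the lists gives $V\subseteq\operatorname{span}(S_L\cup X)$. Since $|X|<h$, the span of $S_L$ meets $V$ nontrivially.

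By the Vandermonde determinant, any $L-h$ columns of family $L$ form a basis of $W_L/V$. Therefore $|S_L|>L-h$ and $\operatorname{span}(S_L\cup X)=W_L$. Replacing $S_L\cup X$ by the whole family $L$ gives a pure set with the same span and no larger size. □

**Proof of Theorem 5.** For the upper bound, use the spectrum of $\mathbf A$ as the envelope, and choose $\mu$ with $D=\zeta\|\mathbf A\|_F^2$. Since $\tau_k\le D/2$, we have $\mu\ge D/(2k)$ and $d\le2k$. Concavity of the logarithm gives $I\le k\ln(1+2/\zeta)+k$.

While $f>D$, we have $q/f\ge f/(4k)$. The oracle reduces the gain of a greedy step by at most $2k^{-c}f$. Theorem 2 thus applies with $\vartheta=1-8k^{1-c}$ and proves the upper bound.

For the lower bound, let $\rho\in(0,1)$ solve $\rho^{k-1}(2+\rho)=1$. Then $b=\rho^{-k}=1+2/\rho$ tends to $3$. Define $s_1=\sum_{i=0}^{k-1}\rho^i$ and $s_2=\sum_{i=0}^{k-1}\rho^{2i}$. Both are $\Theta(k)$, and

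$$s_2/s_1=1-1/b=(1-\rho)s_1.\tag{9}$$

Let $N\in[k^2,2k^2)$ be a power of two. Sample $k$ independent uniform rows of an orthogonal Hadamard matrix of order $N$ to form $\mathbf H$. The rows are distinct with probability at least $1/2$. For $a\ne a'$ and fixed $\boldsymbol u\in[0,1]^k$, Hoeffding's inequality gives

$$\Big|\sum_iu_i\mathbf H_{ia}\mathbf H_{ia'}\Big|\le\frac{4\sqrt{k\ln k}}N\tag{10}$$

except with probability $2k^{-8}$. By a union bound, we can fix $\mathbf H$ with orthonormal rows so that Eq. (10) holds for all $a\ne a'$ and all cyclic shifts of $(\rho^i)_{i<k}$ and $(\rho^{2i})_{i<k}$.

Define $N$ signal columns by Eq. (2), with $h=k$. Add $n-N$ decoys from Lemma 5, where $n=24k^4$, using the standard basis as the list and scaling by $\eta$. Some $k$ signal columns span all signal columns, so the promise holds for small $\eta$.

Put $F_j=s_1\rho^j$, and choose $J_0=O(k\ln k)$ with $\rho^{J_0}\le k^{-c}\zeta/4$. Consider a set with $j\le J_0$ decoys and a set $X$ of $x\le w$ signal columns. We compute its error in the limit $\eta\to0$, $\xi\to0$, $J\to\infty$. Suitable finite parameters approximate these finitely many values as closely as needed.

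The decoys leave the residual $\mathbf R$ of Eq. (3), whose trace is $F_j$. The joint gain of $X$ is

$$tr\big(\mathbf R_{XX}^{-1}(\mathbf R^2)_{XX}\big)=\rho^j\frac{s_2}{s_1}\,tr\big((\mathbf I+\mathbf E_1)^{-1}(\mathbf I+\mathbf E_2)\big).$$

Here $\mathbf E_1$ and $\mathbf E_2$ have zero diagonals. By Eq. (10), their Frobenius norms are $O(w\sqrt{\ln k/k})=o(1)$. In particular, $\mathbf R_{XX}$ is invertible, which justifies passing to the limit of the spans. The last trace equals

$$x-tr\big((\mathbf I+\mathbf E_1)^{-1}\mathbf E_1(\mathbf E_2-\mathbf E_1)\big)=x+O(w^2\ln k/k).$$

By Eq. (9), $F_j-F_{j+x}=\rho^j(s_2/s_1)(x+O(w^2/k))$. Therefore

$$f(S)=F_{|S|}\big(1+O(w^2\ln k/k^2)\big)=F_{|S|}\big(1+o(k^{-c})\big).\tag{11}$$

So $F_{|S|}$ is a valid oracle answer for these sets. It is also valid for every set with at least $J_0$ decoys, because both it and $f(S)$ then lie in $[0,k^{-c}\zeta\|\mathbf A\|_F^2]$. Let the oracle answer $F_{|S|}$ whenever this is valid, and $f(S)$ otherwise.

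Call a set *exceptional* if it has fewer than $J_0+N\le3k^2$ columns and more than $w$ signal columns. Permute the columns uniformly at random. A fixed set is exceptional with probability at most $(3k^2N/n)^{w+1}\le4^{-w-1}$.

Fix the random choices of the algorithm, and run it with every query answered by $F_{|S|}$. Its queries and output are then independent of the permutation. With probability at least $1-(2^w+1)4^{-w-1}$, none of them is exceptional, and the true run coincides with this one. By Eq. (11), its output has error at least

$$(1-o(1))\,\zeta^{(1-\epsilon)\log_3b}\,\|\mathbf A\|_F^2>\zeta\|\mathbf A\|_F^2.$$

Averaging gives a permutation on which the success probability is $o(1)$. □
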